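\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\BB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\mse}{\mathrm{mse}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}
\title{The Price of Affine Policies in Linear Quadratic Control\\ with One Unknown Noise Law}
\author{Claude}
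\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare affine policies with arbitrary causal policies in linear--quadratic control over a horizon $T$, when the disturbances are independent draws from one unknown law in a Wasserstein ball in $\R^k$. First, we prove that the worst-case ratio of their optimal robust costs is $(\frac14+o(1))\sqrt T$. A loss of this order occurs for every empirical center with at least two distinct samples. Second, we characterize the centers for which the ratio is bounded over all systems, horizons and radii. The best bound equals a Sobolev-type constant of the center, up to a factor $O(k)$. For scalar noise it is finite exactly when the reciprocal of the density is integrable on some interval. Finally, for empirical centers we construct in polynomial time a nonlinear policy that is within a factor $O(k\log T)$ of the best causal policy on every instance, both in cost and in regret.
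\end{abstract}
\end{frontmatter}

\section{Introduction}
When the noise law is known, linear--quadratic (LQ) control is solved by affine feedback. This is why learning methods for LQ problems search over affine gains, and policy gradient is known to find the best ones \cite{fazel,hambly}.

In applications the law is known only through samples. Distributionally robust optimization then minimizes the worst cost over a Wasserstein ball around the empirical measure \cite{esfahani}. Zhang, Zhang and Wu \cite{source} pose this problem for i.i.d.\ disturbances of unknown law, whose mean need not vanish. They pass to the penalized relaxation of Kim and Yang \cite{kim}, and analyze policy gradient over $u_t=-K_tx_t-L_t$ with the noise moments held fixed. Two questions about the original problem remain. How much is lost by searching over affine policies? If the loss is large, what should replace them?

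In several neighboring models nothing is lost. For Gaussian or elliptical centers, affine policies are optimal under stagewise ambiguity with orthogonal noises \cite{task1,task2}, under a common law with zero mean \cite{schobi}, and under one ball for the whole noise trajectory \cite{nylof}. A common law with unknown mean is different, because the controller can learn the mean while it acts. Sch\"obi et al.\ \cite{schobi} left that case open. The closest work is by Fiechtner and Blanchet \cite{fb1,fb2}, who use a Gelbrich ball, that is, a constraint on the first two moments. They reduce the problem to sequential mean estimation and compute the best affine policy by semidefinite programming. They also give examples in which a cubic term brings a small improvement, and show under suitable assumptions that the gap in regret vanishes as $T\to\infty$ at a fixed radius. These works do not bound the ratio between affine and unrestricted policies over a Wasserstein ball, and they give no efficient policy with an instancewise guarantee against all causal policies.

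Several of our tools come from statistics. The Beta prior and the shrinkage rule of Section~\ref{s:price} follow Hodges and Lehmann \cite{hl}. The duality between two-point lower bounds and additive estimators is due to Donoho and Liu \cite{dl}, Juditsky and Nemirovski \cite{jn}, and Polyanskiy and Wu \cite{pw}. Lemma~\ref{l:dual} is a variant of the argument in \cite{pw}. A square-root law for affine policies is known in a different setting, two-stage robust linear programming \cite{bg}.

\medskip\noindent\textbf{Contributions}. We answer both questions. The results hold for time-varying systems with any number of states and inputs.
\begin{itemize}
\item[(i)] The best affine policy, even with unlimited memory, can cost $(\frac14+o(1))\sqrt T$ times the optimum, and never more. One explicit policy, which does not use the radius, achieves this guarantee. For memoryless policies, including those of \cite{source}, the worst ratio is $\Theta(T)$ (Theorem~\ref{t:price}).
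\item[(ii)] For a given center $\PP$, the worst ratio lies between $\kappa(\PP)$ and $1+3200k\,\kappa(\PP)$, where $\kappa$ is defined by a gradient-penalized regression (Theorem~\ref{t:kappa}). For balls built from data, the same constant of the true law decides whether affine policies are adequate (Corollary~\ref{c:data}).
\item[(iii)] For an empirical center with $M$ samples, a policy that also records which sample is nearest to each disturbance is within a factor $O(k\log T)$ of optimal. It is computed from $O(k\log T)$ convex programs of size $O(M^2)$. The factor stays bounded as $T\to\infty$ for fixed data and radius (Theorem~\ref{t:alg}).
\end{itemize}

\noindent\textbf{Notations and Organization}. We write $|\cdot|$ for the Euclidean norm, $h\cdot w$ for the inner product, and $\preceq$ for the semidefinite order. A law $\QQ$ has mean $\mu_\QQ$ and covariance $\Sigma_\QQ$. Section 2 states the problem and reduces it to estimation. Section 3 proves the three main theorems. Section 4 works out examples, and Section 5 concludes.

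\section{Problem Setup}
\subsection{Classical LQ Problem}
Let $x_0$ be given and let $w_0,\dots,w_{T-1}$ be i.i.d.\ with a law $\QQ$ on $\R^k$ of finite second moment. The dynamics and the cost are
\[
x_{t+1}=A_tx_t+B_tu_t+D_tw_t,\qquad
J(\pi,\QQ)=\E\Big[\sum_{t=0}^{T-1}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)+x_T^\top Q_Tx_T\Big],
\]
where $Q_t\succeq0$ and $R_t\succ0$. Each $D_t$ has full column rank, so past disturbances can be recovered from past states. A \emph{policy} $\pi$ makes $u_t$ a Borel function of $w_0,\dots,w_{t-1}$. It is \emph{affine} if these functions are affine, and \emph{memoryless} if $u_t$ is a function of $x_t$ alone. Put $J^*(\QQ)=\inf_\pi J(\pi,\QQ)$. We call $J(\pi,\QQ)-J^*(\QQ)$ the \emph{regret}.

Starting from $P_T=Q_T$, define
\[
\Gamma_t=R_t+B_t^\top P_{t+1}B_t,\quad K_t=\Gamma_t^{-1}B_t^\top P_{t+1}A_t,\quad P_t=Q_t+A_t^\top P_{t+1}A_t-K_t^\top\Gamma_tK_t .
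\]
The substitution $a_t=-\Gamma_t^{1/2}(u_t+K_tx_t)$ is a bijection between policies and sequences of Borel functions $a_t(w_0,\dots,w_{t-1})$. It maps affine policies onto affine sequences. The identity in the next lemma appears in \cite{fb1,fb2}. We also need the comparison with $S$.

\begin{lemma}[Reduction to estimation]\label{l:red}
There are matrices $H_t$ and $S$, depending only on the system, such that $\sum_tH_t^\top H_t\preceq TS$ and, for all $\pi$ and $\QQ$,
\[
J^*(\QQ)\ge\Tr(S\Sigma_\QQ),\qquad J(\pi,\QQ)-J^*(\QQ)=\sum_{t=0}^{T-1}\E|a_t-H_t\mu_\QQ|^2 .
\]
\end{lemma}
\begin{proof}
Fix a sequence $w$. Set $r_T=0$, $y_t=P_{t+1}D_tw_t+r_{t+1}$ and $r_t=(A_t-B_tK_t)^\top y_t$. Completing the square in $u_t$ gives
\begin{multline*}
x_t^\top Q_tx_t+u_t^\top R_tu_t+x_{t+1}^\top P_{t+1}x_{t+1}+2r_{t+1}\cdot x_{t+1}\\
=x_t^\top P_tx_t+2r_t\cdot x_t+|a_t-\Gamma_t^{-1/2}B_t^\top y_t|^2+c_t(w),
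\end{multline*}
where $c_t$ is a quadratic function of $w$ alone. Define $H_{t,s}$ by $\Gamma_t^{-1/2}B_t^\top y_t=\sum_{s\ge t}H_{t,s}w_s$. Summing over $t$, the realized cost equals
\[
c(w)+\sum_t\Big|a_t-\sum_{s\ge t}H_{t,s}w_s\Big|^2 .
\]
Here $c(w)\ge0$, since it is the minimum of the cost over all input sequences. Put $H_t=\sum_{s\ge t}H_{t,s}$ and $S=\sum_t\sum_{s\ge t}H_{t,s}^\top H_{t,s}$. By Cauchy--Schwarz, $\sum_tH_t^\top H_t\preceq TS$. Since $a_t$ is independent of $(w_s)_{s\ge t}$,
\[
J(\pi,\QQ)=\E c(w)+\Tr(S\Sigma_\QQ)+\sum_t\E|a_t-H_t\mu_\QQ|^2 .
\]
The last sum vanishes for $a_t=H_t\mu_\QQ$.
\end{proof}

Thus any estimates $\widehat\mu_t(w_0,\dots,w_{t-1})$ of the mean define a policy
\begin{equation}\label{e:ce}
u_t=-K_tx_t-\Gamma_t^{-1/2}H_t\widehat\mu_t,\qquad\text{with regret }\sum_t\E|H_t(\widehat\mu_t-\mu_\QQ)|^2 .
\end{equation}

\subsection{LQ Problem with Unknown Noise Distribution}
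Fix a center $\PP$ with mean $\bar w$ and covariance $\Sigma$, and let $\xi\sim\PP$. Let $e_1,\dots,e_k$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\sigma_i^2$. For $\eps>0$, the ball $\BB=\BB_\eps(\PP)=\{\QQ:W_2(\QQ,\PP)\le\eps\}$ consists of the laws of $w=\xi+z$, where $z$ is coupled to $\xi$ in any way and $\E|z|^2\le\eps^2$. The minimax cost and regret are
\[
V=\inf_\pi\sup_{\QQ\in\BB}J(\pi,\QQ),\qquad \cR=\inf_\pi\sup_{\QQ\in\BB}\big(J(\pi,\QQ)-J^*(\QQ)\big).
\]
We write $V_\aff$ and $\cR_\aff$ for the infima over affine policies. Since $0\le J^*(\QQ)\le V$ on $\BB$, we have $\cR\le V$, and
\begin{equation}\label{e:transfer}
\text{a policy with regret at most $CV$ on $\BB$ has cost at most $(1+C)V$ on $\BB$.}
\end{equation}

We use the following standard facts. The function $W_2^2(\cdot,\PP)$ is convex under mixtures. The ball $\BB$ is convex and weakly compact. The mean is weakly continuous on $\BB$, because second moments are bounded there. Every $\QQ\in\BB$ satisfies
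\begin{equation}\label{e:mom}
|\mu_\QQ-\bar w|\le\eps,\qquad \Sigma_\QQ\preceq2\Sigma+2\eps^2I .
\end{equation}

\begin{lemma}[Randomizing the shift]\label{l:sign}
Let $\QQ\in\BB$, $w\sim\QQ$ and $d=\mu_\QQ-\bar w$. For $\theta\in[-1,1]$, let $\zeta\in\{-1,1\}$ have mean $\theta$ and be independent of $w$. Then the law $\QQ^\theta$ of $w-d+\zeta d$ lies in $\BB$. It has mean $\bar w+\theta d$ and covariance $\Sigma_\QQ+(1-\theta^2)dd^\top$.
\end{lemma}
\begin{proof}
Write $w=\xi+z$ with $\zeta$ independent of $(\xi,z)$. Then $\E z=d$, so $\E|z-d+\zeta d|^2=\E|z-d|^2+|d|^2=\E|z|^2$. The moments follow from independence.
\end{proof}

\section{Performance Analysis of Affine and Nonlinear Policies}
\subsection{The Worst-Case Price of Affine Policies}\label{s:price}
We begin with a lower bound that holds for all policies.

\begin{lemma}\label{l:beta}
For all $\QQ\in\BB$ and $b>0$, with $d=\mu_\QQ-\bar w$,
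\[
V\ge\Tr(S\Sigma_\QQ)+\sum_t\frac{b\,|H_td|^2}{(b+1)(t+b)} .
\]
\end{lemma}
\begin{proof}
Draw $(1+\theta)/2$ from $\mathrm{Beta}(b/2,b/2)$ and let the noise have law $\QQ^\theta$. Then $J^*(\QQ^\theta)\ge\Tr(S\Sigma_\QQ)$. Reveal both $w$ and $\zeta$ of Lemma~\ref{l:sign} for each past disturbance, which can only help the controller. Only the signs carry information about $\theta$. After $t$ signs, the expected posterior variance of $\theta$ is $b/((b+1)(t+b))$. Now average Lemma~\ref{l:red} over $\theta$.
\end{proof}

Our negative results use the following \emph{test system}. Fix a unit vector $h\in\R^k$ and an integer $1\le n<T$. The input is scalar, $x_0=0$, and
\[
A_t=D_t=I,\quad B_n=h,\quad B_t=0\ (t\ne n),\quad R_t=T^{-2},\quad Q_t=0\ (t<T),\quad Q_T=hh^\top .
\]
The controller observes $n$ disturbances and then acts once to offset the sum of all $T$. Let $\mse_n$ be the minimax mean squared error over $\BB$ for estimating $h\cdot\mu_\QQ$ from $n$ observations. Let $\mse_n^\aff$ be the same quantity for affine estimators. For $s>0$ put
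\begin{equation}\label{e:A}
\cA_s(h)=\min_{v\in\R^k}\big\{\Var((h-v)\cdot\xi)+s|v|^2\big\}=s\,h^\top\Sigma(\Sigma+sI)^{-1}h .
\end{equation}

\begin{lemma}\label{l:test}
In the test system, with $\gamma=(T-n)^2/(1+T^{-2})$ and $\sigma^2=h^\top\Sigma h$,
\[
V\le\gamma\,\mse_n+T(\sigma+\eps)^2+(|\bar w|+\eps)^2,\qquad
V_\aff\ge\gamma\,\mse_n^\aff\ge\frac{\gamma}{n}\cA_{n\eps^2}(h).
\]
If $\PP$ has finitely many atoms, at mutual distance at least $\delta$, and no other mass, then
\begin{equation}\label{e:round}
\mse_n\le\eps^2/n+16\eps^4/\delta^2 .
\end{equation}
\end{lemma}
\begin{proof}
Here $H_n=\sqrt\gamma\,h^\top$ and $H_t=0$ for $t\neq n$. The single input $u_n=-\sum_{s<n}h\cdot w_s-(T-n)h\cdot\mu_\QQ$ shows that $J^*(\QQ)\le T\Var_\QQ(h\cdot w)+(h\cdot\mu_\QQ)^2$. With Lemma~\ref{l:red}, this gives the bound on $V$ and the first bound on $V_\aff$.

Consider an estimator $c+\sum_{s<n}\ell_s\cdot w_s$ and put $\ell=\sum_s\ell_s$. Translate $\PP$ by $\pm\eps e$, where $e$ is a unit vector parallel to $h-\ell$. The average squared bias under these two laws is at least $\eps^2|h-\ell|^2$. The variance is $\sum_s\ell_s^\top\Sigma\ell_s\ge\ell^\top\Sigma\ell/n$. Their sum is at least $\cA_{n\eps^2}(h)/n$.

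For \eqref{e:round}, let $[w]$ be an atom nearest to $w$, with ties broken in a fixed order. Use the estimator
\begin{equation}\label{e:simple}
h\cdot\bar w+\frac1n\sum_{s<n}h\cdot(w_s-[w_s]).
\end{equation}
With $w=\xi+z$ we have $|w-[w]|\le|z|$, so the variance is at most $\eps^2/n$. The bias is $h\cdot\E(\xi-[w])$. Now $|\xi-[w]|\le2|z|$, and $[w]=\xi$ when $|z|<\delta/2$. Hence $|\xi-[w]|\le4|z|^2/\delta$, and the bias is at most $4\eps^2/\delta$ in absolute value.
\end{proof}

\begin{theorem}[Sharp price of affine policies]\label{t:price}
Let $C_T=\frac14\big(1+\sqrt{1+\sqrt T}\big)^2$.
\begin{itemize}
\item[(i)] On every instance, the affine policy \eqref{e:ce} with
\[
\widehat\mu_t=\bar w+\frac1{t+\sqrt T}\sum_{s<t}(w_s-\bar w)
\]
has worst-case cost at most $(1+C_T)V$.
\item[(ii)] Let $\PP$ be finitely supported, with atoms at mutual distance at least $\delta$, and let $\sigma^2>0$ be an eigenvalue of $\Sigma$. There are instances with center $\PP$ and horizon $T\to\infty$ such that
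\[
\frac{V_\aff}{V}\ge\frac{(1-o(1))\sqrt T}{4+32\sigma^2/\delta^2}.
\]
\end{itemize}
Consequently, the supremum of $V_\aff/V$ over all instances of horizon $T$ is $(\frac14+o(1))\sqrt T$. This remains true for scalar systems with empirical centers. For memoryless policies, affine or not, the corresponding supremum lies between $(\frac1{24}-o(1))T$ and $T+1$.
\end{theorem}
\begin{proof}
(i) Put $N=\sqrt T$ and $b=\sqrt{N+1}-1$. Then $N-b=b(b+1)$ and $C_T=N^2/(4b^2)\ge N/4$. Fix $\QQ\in\BB$ and $d=\mu_\QQ-\bar w$. The regret equals
\[
\sum_t\frac{N^2|H_td|^2+t\Tr(H_t\Sigma_\QQ H_t^\top)}{(t+N)^2}.
\]
Since $(t+N)^2\ge4(t+b)(N-b)$ and $(t+N)^2\ge4tN$,
\[
\frac{N^2}{(t+N)^2}\le\frac{C_T\,b}{(b+1)(t+b)},\qquad \frac{t}{(t+N)^2}\le\frac1{4N}\le\frac{C_T}T .
\]
Use $\sum_tH_t^\top H_t\preceq TS$ and Lemma~\ref{l:beta}. The regret is at most $C_TV$, and \eqref{e:transfer} proves (i).

(ii) Take the test system with $h$ an eigenvector for $\sigma^2$, with $n=\lceil\sqrt T\rceil$ and $\eps^2=\sigma^2/n$. Then $\cA_{n\eps^2}(h)=\sigma^2/2$ and $\gamma=(1-o(1))T^2$. Lemma~\ref{l:test} gives
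\[
V_\aff\ge(\tfrac12-o(1))\sigma^2T^{3/2},\qquad V\le\big(2+16\sigma^2/\delta^2+o(1)\big)\sigma^2T,
\]
which proves (ii).

For the sharp constant, note that $C_T=\frac14\sqrt T+O(T^{1/4})$. Apply (ii) to the empirical law of $M$ scalar samples, two of which are $\pm1$ and the rest $0$. Then $\sigma^2/\delta^2=2/M$, and $M$ is arbitrary.

It remains to treat memoryless policies. The choice $\widehat\mu_t=\bar w$ is memoryless. Its regret is at most $Td^\top Sd\le T\Tr(S\Sigma_{\QQ^0})\le TV$, by Lemmas~\ref{l:red} and~\ref{l:sign}. For the lower bound, take the scalar test system with $n=\lfloor T/2\rfloor$, $\eps=1$ and $\PP$ the point mass at $0$, but set $A_t=0$ for $t<n$. The matrices $H_t$ are unchanged, and now $x_n=w_{n-1}$. The input $u_n=-x_n-(T-n)\mu_\QQ$ gives $J^*(\QQ)\le T$. The sample mean then gives $V\le T+\gamma/n=(\frac32+o(1))T$. A memoryless policy bases $a_n$ on one observation. Under the laws on $\{-1,1\}$ with the prior of Lemma~\ref{l:beta} for $b=1$, its average regret is at least $\gamma/4=(\frac1{16}-o(1))T^2$.
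\end{proof}

\subsection{Perturbation Analysis of the Noise Law}
To obtain bounds for a given center, we measure how far the mean can move inside $\BB$ without being detected. Let
\[
\Delta(\QQ,\QQ')=\int\frac{(d\QQ-d\QQ')^2}{d\QQ+d\QQ'} .
\]
Pointwise optimization and the density of $C_c^\infty$ in $L^2(\QQ+\QQ')$ give, for every $\alpha>0$,
\begin{equation}\label{e:var}
\frac{\Delta(\QQ,\QQ')}{4\alpha}=\sup_{g\in C_c^\infty}\big\{\E_\QQ g-\E_{\QQ'}g-\alpha(\E_\QQ g^2+\E_{\QQ'}g^2)\big\}.
\end{equation}
So $\Delta$ is jointly convex and weakly lower semicontinuous. As an $f$-divergence, it does not increase under Markov kernels. For real $n\ge1$ define
\[
\cD_n=\{\mu_\QQ-\mu_{\QQ'}:\ \QQ,\QQ'\in\BB,\ \Delta(\QQ,\QQ')\le1/n\},\qquad \omega_n(h)=\max_{d\in\cD_n}h\cdot d .
\]
The set $\cD_n$ is compact, convex and symmetric.

Apply Lemma~\ref{l:sign} to the translate of $\PP$ by $\eps h$, with $\theta=\pm(2n)^{-1/2}$. The two laws of $\zeta$ are at divergence $2\theta^2=1/n$. Hence, for every unit vector $h$,
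\begin{equation}\label{e:floor}
\sqrt{2/n}\,\eps h\in\cD_n,\qquad \omega_n(h)^2\ge2\eps^2/n .
\end{equation}

\begin{lemma}[One pair bounds all stages]\label{l:seg}
If $d\in\cD_n$, then $\displaystyle\cR\ge\sum_t\frac{|H_td|^2}{40+4t/n}$.
\end{lemma}
\begin{proof}
Let $\QQ,\QQ'$ realize $d$ and put $\nu=(\QQ+\QQ')/2$. For $|\theta|\le1$, the law $\QQ_\theta=\nu+\theta(\QQ-\QQ')/2$ lies in $\BB$ and has mean $\mu_\nu+\theta d/2$. Its density with respect to $\nu$ is $1+\theta\phi$, where $|\phi|\le1$ and $\int\phi^2d\nu=\Delta(\QQ,\QQ')/2$. Its Fisher information is therefore
\[
I(\theta)=\int\frac{\phi^2}{1+\theta\phi}\,d\nu\le\frac1{2n(1-|\theta|)} .
\]
Give $\theta$ the density $p(\theta)=\frac{15}{16}(1-\theta^2)^2$. Then $\int p'^2/p=10$ and $\E(1-|\theta|)^{-1}=55/32<2$. The van Trees inequality \cite{gl} states that every estimator of $\theta$ from $t$ observations has Bayes risk at least $(\int p'^2/p+t\,\E I(\theta))^{-1}$. This is at least $(10+t/n)^{-1}$. Apply it to the component of $a_t$ along $H_td$, and sum over $t$ in Lemma~\ref{l:red}.
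\end{proof}

\begin{lemma}[Dual function]\label{l:dual}
Let $|h|=1$ and $\omega>\omega_n(h)$. There is $g\in C_c^\infty(\R^k)$ such that $F(w)=h\cdot w-g(w)$ satisfies, for all $\QQ,\QQ'\in\BB$,
\[
\E_\QQ F-\E_{\QQ'}F\le\omega,\qquad \E_\QQ g^2\le n\omega^2/2 .
\]
\end{lemma}
\begin{proof}
Put
\[
\Psi(g;\QQ,\QQ')=\E_\QQ F-\E_{\QQ'}F+\frac{\E_\QQ g^2+\E_{\QQ'}g^2}{n\omega}.
\]
By \eqref{e:var}, $\inf_g\Psi=h\cdot(\mu_\QQ-\mu_{\QQ'})-\omega x^2/4$, where $x^2=n\Delta(\QQ,\QQ')$. If $x\le1$, this is at most $\omega_n(h)$. If $x>1$, the pair $\QQ_{1/x},\QQ_{-1/x}$ from the previous proof has divergence $1/n$. So $h\cdot(\mu_\QQ-\mu_{\QQ'})\le x\,\omega_n(h)$, and again $\inf_g\Psi\le\omega_n(h)(x-x^2/4)\le\omega_n(h)$.

The function $\Psi$ is convex in $g$, and it is affine and continuous on the compact convex set $\BB\times\BB$. For such functions $\inf_g\max\Psi=\max\inf_g\Psi$ \cite{fan}. Hence some $g$ has $\Psi\le\omega$ on $\BB\times\BB$. Dropping the quadratic term gives the first claim. Taking $\QQ=\QQ'$ gives the second.
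\end{proof}

We next bound $\omega_n$ from below by a quantity that involves only the center. Let $\mathcal F$ be the space of smooth functions on $\R^k$ with bounded first and second derivatives, and put
\[
\cE_s(h)=\inf_{f\in\mathcal F}\big\{\E(h\cdot\xi-f(\xi))^2+s\,\E|\nabla f(\xi)|^2\big\}.
\]
Restricting $f$ to affine functions gives $\cA_s(h)$, so $\cE_s\le\cA_s$.

\begin{lemma}[Smoothing]\label{l:smooth}
For all $n\ge1$ and $h\in\R^k$, we have $\cE_{n\eps^2}(h)\le10\,n\,\omega_n(h)^2$.
\end{lemma}
\begin{proof}
By homogeneity assume $|h|=1$. Take $\omega,g,F$ from Lemma~\ref{l:dual}, put $\lambda=2\omega/\eps^2$, and define
\[
f_0(x)=\min_y\{F(y)+\lambda|x-y|^2\}.
\]
Since $F$ is Lipschitz, so is $f_0$. The minimizers $y$ lie within a bounded distance of $x$, and the set of minimizing pairs $(x,y)$ is closed. The largest distance $r(x)$ from $x$ to a minimizer is therefore bounded and upper semicontinuous. Choose a Borel minimizer $y(x)$ with $|y(x)-x|=r(x)$. This is possible because a Borel set with nonempty compact sections has a Borel selection \cite[Theorem 18.18]{kechris}.

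At points of differentiability, $\nabla f_0(x)=2\lambda(x-y(x))$. Let $f_\eta\in\mathcal F$ be the convolution of $f_0$ with a mollifier supported in the ball of radius $\eta$. As $\eta\to0$, we have $f_\eta\to f_0$ uniformly, and the gradients are uniformly bounded. By upper semicontinuity, $\limsup_\eta|\nabla f_\eta(x)|\le2\lambda r(x)$ at \emph{every} $x$. With $c=\E r(\xi)^2$, the reverse Fatou lemma gives
\begin{equation}\label{e:fatou}
\cE_{n\eps^2}(h)\le\E(h\cdot\xi-f_0(\xi))^2+4\lambda^2n\eps^2c .
\end{equation}

We claim that $c\le\eps^2/2$. Assume $c>0$, let $\QQ$ be the law of $y(\xi)$, and put $\theta=\min\{1,\eps^2/c\}$. Then $(1-\theta)\PP+\theta\QQ\in\BB$. Since $F(y(x))+\lambda r(x)^2\le F(x)$, Lemma~\ref{l:dual} gives
\[
\lambda\min\{c,\eps^2\}=\theta\lambda c\le\theta(\E_\PP F-\E_\QQ F)\le\omega=\lambda\eps^2/2 .
\]
This proves the claim. It follows that $\QQ\in\BB$, and that the last term of \eqref{e:fatou} is at most $8n\omega^2$.

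Finally, $f_0(x)\le F(x)$ and $f_0(x)\ge F(y(x))$ imply
\[
g(x)\le h\cdot x-f_0(x)\le g(y(x))+r(x).
\]
The first term of \eqref{e:fatou} is thus at most
\[
\E_\PP g^2+2\E_\QQ g^2+2c\le\tfrac32n\omega^2+\eps^2\le2n\omega^2,
\]
where the last step uses \eqref{e:floor}. Let $\omega$ decrease to $\omega_n(h)$.
\end{proof}

\subsection{Characterization of the Centers with Bounded Price}
\begin{definition}
Let $\kappa(\PP)$ be the least $\kappa\ge1$ such that $\cA_s(h)\le\kappa\,\cE_s(h)$ for all $s>0$ and $h\in\R^k$. Let $\Lambda(\PP)$ be the least $\Lambda\ge1$ such that $V_\aff\le\Lambda V$ for all systems, horizons and radii with center $\PP$. Each is $\infty$ if no such constant exists.
\end{definition}

\begin{theorem}[Price of a given center]\label{t:kappa}
For every law $\PP$ on $\R^k$ with finite second moment,
\[
\kappa(\PP)\le\Lambda(\PP)\le1+3200\,k\,\kappa(\PP).
\]
If $\kappa(\PP)<\infty$, then also $\cR_\aff\le3200\,k\,\kappa(\PP)\,\cR$ on every instance with center $\PP$.
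\end{theorem}
\begin{proof}
\emph{Lower bound.} Assume $\Lambda(\PP)<\infty$. Fix $s>0$ and a unit vector $h$, and let $\eps^2=s/n$. Letting $T\to\infty$ in Lemma~\ref{l:test}, with $n$ fixed, gives
\[
\cA_s(h)\le\Lambda(\PP)\,n\,\mse_n .
\]
Take $f\in\mathcal F$, with first and second derivatives bounded in norm by $C$, and use the estimator $\E f(\xi)+\frac1n\sum_{j<n}(h\cdot w_j-f(w_j))$. Write $\|\cdot\|$ for the $L^2(\PP)$ norm. By Taylor's formula, the bias is
\[
|\E f(\xi)-\E f(\xi+z)|\le\eps\|\nabla f\|+C\eps^2/2 .
\]
The variance is at most $(\|h\cdot\xi-f\|+(1+C)\eps)^2/n$. Hence
\[
\limsup_{n\to\infty}n\,\mse_n\le\|h\cdot\xi-f\|^2+s\|\nabla f\|^2 .
\]
Taking the infimum over $f$ gives $\cA_s(h)\le\Lambda(\PP)\cE_s(h)$.

\emph{Upper bound.} Assume $\kappa=\kappa(\PP)<\infty$ and put $n_i=\max\{1,\sigma_i^2/\eps^2\}$. We first show that
\begin{equation}\label{e:dir}
\eps e_i/\sqrt{20\kappa}\in\cD_{n_i}.
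\end{equation}
If $\sigma_i<\eps$, this follows from \eqref{e:floor}. Otherwise Lemma~\ref{l:smooth} and \eqref{e:A} give, for every $h$,
\[
\omega_{n_i}(h)^2\ge\frac{\eps^2}{10\kappa}\,h^\top\Sigma(\Sigma+\sigma_i^2I)^{-1}h\ge\frac{\eps^2(h\cdot e_i)^2}{20\kappa}.
\]
Since $\omega_{n_i}$ is the support function of the closed convex set $\cD_{n_i}$, this proves \eqref{e:dir}. By Lemma~\ref{l:seg}, for each $i$,
\begin{equation}\label{e:each}
\eps^2\sum_t\frac{n_i}{t+n_i}|H_te_i|^2\le800\,\kappa\,\cR .
\end{equation}

Let $\Theta=\sum_in_ie_ie_i^\top$ and use the affine estimates
\[
\widehat\mu_t=\bar w+(tI+\Theta)^{-1}\sum_{s<t}(w_s-\bar w).
\]
For $\QQ\in\BB$ and $d=\mu_\QQ-\bar w$, \eqref{e:mom} gives $dd^\top\preceq\eps^2I$ and $\Sigma_\QQ\preceq4\eps^2\Theta$. The second moment matrix of $\widehat\mu_t-\mu_\QQ$ is therefore
\begin{equation}\label{e:err}
(tI+\Theta)^{-1}(\Theta dd^\top\Theta+t\Sigma_\QQ)(tI+\Theta)^{-1}\preceq4\eps^2\Theta(tI+\Theta)^{-1}.
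\end{equation}
Insert this in \eqref{e:ce} and sum \eqref{e:each} over $i$. The regret is at most $3200k\kappa\cR$, and \eqref{e:transfer} finishes the proof.
\end{proof}

Now let $\PP$ be the law that generated the data, and let $\widehat\PP$ be an empirical measure. On the confidence event $W_2(\widehat\PP,\PP)\le\eps$, the ball of radius $2\eps$ around $\widehat\PP$ lies between $\BB_\eps(\PP)$ and $\BB_{3\eps}(\PP)$. The next corollary applies to such balls.

\begin{corollary}[Balls built from data]\label{c:data}
For each $\eps>0$, let $\BB'_\eps$ be any set with $\BB_\eps(\PP)\subseteq\BB'_\eps\subseteq\BB_{3\eps}(\PP)$. Let $\Lambda'$ be the least constant such that $V_\aff\le\Lambda'V$ for all systems and horizons and all the ambiguity sets $\BB'_\eps$. Then
\[
\kappa(\PP)/9\le\Lambda'\le1+16000\,k\,\kappa(\PP).
\]
\end{corollary}
\begin{proof}
For the lower bound, bound $V_\aff$ from below on $\BB_\eps(\PP)$ and $V$ from above on $\BB_{3\eps}(\PP)$. The previous proof gives $\cA_s\le\Lambda'\cE_{9s}\le9\Lambda'\cE_s$. For the upper bound, use the same affine policy. On $\BB_{3\eps}(\PP)$ we have $dd^\top\preceq9\eps^2I$ and $\Sigma_\QQ\preceq20\eps^2\Theta$, so \eqref{e:err} holds with $20$ in place of $4$. Inequality \eqref{e:each} persists, because enlarging the ambiguity set does not decrease $\cR$.
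\end{proof}

\subsection{Near-Optimality and Complexity Guarantees}
Let $\PP$ now be the empirical law of $M$ samples, with distinct values $\xi_i$ and frequencies $p_i\ge1/M$. Let $\mathcal P$ be the polytope of probability vectors $q$ such that the law with mass $q_i$ at $\xi_i$ lies in $\BB$. For a unit vector $h$ and an integer $n\ge1$, consider the convex function of the vector $f=(f_i)$
\begin{equation}\label{e:prog}
\Phi(f)=\max_{q\in\mathcal P}\Big(\sum_i(q_i-p_i)f_i\Big)^2+\frac1n\max_{q\in\mathcal P}\sum_iq_i(h\cdot\xi_i-f_i)^2 .
\end{equation}
By linear programming duality,
\[
\max_{q\in\mathcal P}\sum_iq_ic_i=\min\Big\{\lambda\eps^2+\sum_ip_ib_i:\ \lambda\ge0,\ c_j\le b_i+\lambda|\xi_i-\xi_j|^2\text{ for all }i,j\Big\}.
\]
Apply this to $c_i=f_i$, to $c_i=-f_i$, and to $c_i=(h\cdot\xi_i-f_i)^2$. Minimizing $\Phi$ then becomes a convex quadratically constrained program with $O(M)$ variables and $O(M^2)$ constraints.

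Take any $f$ with $\Phi(f)\le\inf\Phi+\eps^2/n$. Let $\iota(w)$ be the least index of a sample nearest to $w$, and define
\begin{equation}\label{e:est}
\widehat\eta_{n,h}=\sum_ip_if_i+\frac1n\sum_{s<n}\big(h\cdot w_s-f_{\iota(w_s)}\big).
\end{equation}
The choice $f=0$ would give the sample mean, and $f_i=h\cdot\xi_i$ would give \eqref{e:simple}. The program finds the right compromise for the geometry of the samples.

\begin{lemma}\label{l:est}
For every $\QQ\in\BB$, we have $\E(\widehat\eta_{n,h}-h\cdot\mu_\QQ)^2\le33\,\omega_n(h)^2$.
\end{lemma}
\begin{proof}
Evaluate $\Phi$ at the vector $(F(\xi_i))$ from Lemma~\ref{l:dual}. This gives $\inf\Phi\le\frac32\omega_n(h)^2$. By \eqref{e:floor}, $\Phi(f)\le2\omega_n(h)^2$.

Let $w=\xi+z\sim\QQ$ and let $q$ be the law of $\iota(w)$. We have $|w-\xi_{\iota(w)}|\le|z|$ and $|\xi-\xi_{\iota(w)}|\le2|z|$. So the law of $\xi_{\iota(w)}$ is within distance $2\eps$ of $\PP$. By convexity of $W_2^2$, the vector $q'=(3p+q)/4$ lies in $\mathcal P$. The bias of \eqref{e:est} is
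\[
\sum_i(p_i-q_i)f_i=4\sum_i(p_i-q_i')f_i .
\]
Since $q_i\le4q_i'$, the variance is at most
\[
\frac2n\Big(\eps^2+\sum_iq_i(h\cdot\xi_i-f_i)^2\Big)\le\frac{2\eps^2}n+\frac8n\sum_iq_i'(h\cdot\xi_i-f_i)^2 .
\]
The risk is thus at most $16\Phi(f)+2\eps^2/n\le33\omega_n(h)^2$.
\end{proof}

We now define the policy. Put
\[
n_*=M\max\{1,\,2\Tr\Sigma/\eps^2\}^2,\qquad L=\lceil\log_2\min\{T,n_*\}\rceil .
\]
For $0\le j<L$, let $I_j=\{t<T:2^j\le t<2^{j+1}\}$ and diagonalize
\[
\sum_{t\in I_j}H_t^\top H_t=\sum_{i=1}^k\gamma_{ji}h_{ji}h_{ji}^\top
\]
with orthonormal vectors $h_{ji}$. Let $\widehat\pi$ be the policy \eqref{e:ce} with
\[
\widehat\mu_0=\bar w,\qquad
\widehat\mu_t=\sum_{i=1}^k\widehat\eta_{2^j,h_{ji}}\,h_{ji}\quad(t\in I_j),\qquad
\widehat\mu_t=\frac1t\sum_{s<t}w_s\quad(t\ge2^L).
\]
It requires one Riccati recursion and $kL$ programs \eqref{e:prog}. These are solved offline, in polynomial time, by an interior point method. Online, the estimates depend on the past only through running sums of the disturbances and histograms of their nearest samples.

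\begin{theorem}[Near-optimality among all causal policies]\label{t:alg}
For every system, horizon, empirical center and radius,
\[
\sup_{\QQ\in\BB}J(\widehat\pi,\QQ)\le1600\,k(L+1)\,V,\qquad
\sup_{\QQ\in\BB}\big(J(\widehat\pi,\QQ)-J^*(\QQ)\big)\le1600\,k(L+1)\,\cR .
\]
\end{theorem}
\begin{proof}
Fix $\QQ\in\BB$. We bound the three parts of the regret in \eqref{e:ce}.

\emph{Stage $0$.} The contribution is at most $\eps^2\|H_0\|_2^2$. This is at most $\cR$, as one sees by translating $\PP$ by $\pm\eps$ along a top right singular vector of $H_0$.

\emph{Stages in $I_j$.} The estimate is constant on $I_j$. By Lemma~\ref{l:est}, the contribution is at most $33\sum_i\gamma_{ji}\,\omega_{2^j}(h_{ji})^2$. For each $i$, choose $d\in\cD_{2^j}$ with $h_{ji}\cdot d=\omega_{2^j}(h_{ji})$. Lemma~\ref{l:seg} gives
\[
48\,\cR\ge\sum_{t\in I_j}|H_td|^2\ge\gamma_{ji}\,\omega_{2^j}(h_{ji})^2 .
\]
Each block therefore contributes at most $1584k\cR$.

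\emph{Stages $t\ge2^L$.} Such stages satisfy $t\ge n_*$. By \eqref{e:mom}, they contribute at most
\begin{equation}\label{e:late}
2\sum_{i=1}^k(\sigma_i^2+\eps^2)\sum_{t\ge n_*}|H_te_i|^2/t .
\end{equation}
Suppose $\sigma_i>0$. Put $\psi=e_i\cdot(\xi-\bar w)/\sigma_i$ and $\theta=(2n_*)^{-1/2}$. Since $\E\psi^2=1$ and every atom has mass at least $1/M$, we have $|\psi|\le\sqrt M$. So $|\theta\psi|\le\min\{1,\eps^2/(2\Tr\Sigma)\}$, and $(1\pm\theta\psi)\PP$ are probability laws.

Couple either law with $\PP$ by leaving the common mass in place. Since $|x-y|^2\le2|x-\bar w|^2+2|y-\bar w|^2$, the transport cost is at most $2\E[|\xi-\bar w|^2|\theta\psi|]\le\eps^2$. So both laws lie in $\BB$. Their divergence is $2\theta^2=1/n_*$, and their means differ by $2\theta\sigma_ie_i$. Together with \eqref{e:floor}, this shows that $\sqrt{2/n_*}\,\tau e_i\in\cD_{n_*}$ for both $\tau=\sigma_i$ and $\tau=\eps$. Lemma~\ref{l:seg} yields
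\[
\cR\ge\sum_{t\ge n_*}\frac{2\tau^2|H_te_i|^2}{40n_*+4t}\ge\frac{\tau^2}{22}\sum_{t\ge n_*}\frac{|H_te_i|^2}t .
\]
Hence \eqref{e:late} is at most $88k\cR$.

The total regret is at most $(1+1584kL+88k)\cR$. Now apply \eqref{e:transfer}.
\end{proof}

\section{Examples}
The examples below are analytic. The first identifies the noise laws with bounded price. The second shows a large gap in regret for a fixed time-invariant system.

\subsection{Continuous and Discrete Noise}
For Gaussian $\PP$ we have $\kappa(\PP)=1$. Indeed, by Gaussian integration by parts, the affine function with mean $\E f(\xi)$ and slope $\E\nabla f(\xi)$ is the $L^2(\PP)$ projection of $f$ onto affine functions. Replacing $f$ by it increases neither term in $\cE_s$.

In general, finiteness has a simple description. Condition (iii) below is related to Hamza's criterion for closability of Dirichlet forms \cite[Section 3.1]{fot}.

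\begin{proposition}
\begin{itemize}
\item[(i)] $\Lambda(\PP)=\infty$ if and only if there are $h$ with $h^\top\Sigma h>0$ and $f_j\in\mathcal F$ such that $f_j(\xi)\to h\cdot\xi$ and $\nabla f_j(\xi)\to0$ in $L^2(\PP)$.
\item[(ii)] If $\PP$ dominates a positive multiple of Lebesgue measure on some open ball, then $\Lambda(\PP)<\infty$.
\item[(iii)] Let $k=1$, let $\PP$ not be a point mass, and let $\rho$ be the density of its absolutely continuous part. Then $\Lambda(\PP)<\infty$ if and only if $\int_I dx/\rho(x)<\infty$ for some nonempty open interval $I$.
\end{itemize}
\end{proposition}
\begin{proof}
By Theorem~\ref{t:kappa} we may replace $\Lambda$ by $\kappa$.

(i) Such a sequence exists exactly when $\cE_1(h)=0$. In that case $\cA_1(h)>0$ gives $\kappa=\infty$. Suppose there is no such $h$. The function $\cE_1$ is a squared Hilbert space distance from a linear function of $h$ to a subspace, so it is a quadratic form. Its kernel is then that of $\Sigma$, and $\cE_1(h)\ge c\,h^\top\Sigma h$ for some $c>0$. Also $\cE_s\ge\min\{1,s\}\cE_1$. By \eqref{e:A}, $\cA_s(h)\le C\min\{1,s\}\,h^\top\Sigma h$ for some $C$ that depends only on $\Sigma$. So $\kappa<\infty$.

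(ii) A sequence as in (i) would converge on the ball, in the sense of distributions, to $h\cdot x$, with gradients converging to $0$. This forces $h=0$.

(iii) Suppose $\int_I1/\rho<\infty$. By Cauchy--Schwarz, the oscillation of $f_j$ on $I$ is at most $(\int_I f_j'^2\rho)^{1/2}(\int_I1/\rho)^{1/2}$, which tends to $0$ for a sequence as in (i). But $\rho>0$ almost everywhere on $I$, so a subsequence converges to $hx$ almost everywhere on $I$. This is impossible for $h\ne0$.

Conversely, suppose $\int_I1/\rho=\infty$ for every $I$. Then $v\mapsto\int v\,dx$ is unbounded on $C_c^\infty(I)$ in the norm of $L^2(\PP)$. Otherwise $dx=\psi\,d\PP$ on $I$ for some $\psi\in L^2(\PP)$. This would give $\psi\rho=1$ almost everywhere on $I$ and $\int_I1/\rho=\int_I\psi^2\rho<\infty$.

Take absolute values, mollify and normalize. We obtain $v_I\ge0$ in $C_c^\infty(I)$ with $\int v_I\,dx=1$ and arbitrarily small $L^2(\PP)$ norm. Partition $[-R,R]$ into intervals $I$ of length $\eta$, and define $f$ by $f(-R)=-R$ and $f'=\eta\sum_Iv_I$. Then $f\in\mathcal F$ is uniformly within $\eta$ of the truncation of $x$ to $[-R,R]$, and $f'$ is arbitrarily small in $L^2(\PP)$. Letting $\eta\to0$ and $R\to\infty$ gives a sequence as in (i).
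\end{proof}

By Corollary~\ref{c:data}, affine policies built from data are thus within a constant factor of optimal when the true noise has a density that is continuous and positive somewhere. No such constant exists for nondegenerate discrete scalar noise.

\subsection{Regret in a Time-Invariant System}
The test system has a single time of actuation. For regret, no time variation is needed. Consider the scalar system $x_{t+1}=u_t+w_t$ with $Q_t=R_t=1$, so that $H_t^2=1/2$ for all $t$. Let $\PP$ be uniform on $\{-1,1\}$ and let $\eps^2=1/T$.

Averaging over the two translates of $\PP$ by $\pm\eps$, as in Lemma~\ref{l:test}, gives
\[
\cR_\aff\ge\frac12\sum_{t=0}^{T-1}\frac1{T+t}\ge\frac14 .
\]
The estimator \eqref{e:simple}, for which $\delta=2$, gives
\[
\cR\le\frac12\Big(\eps^2+\sum_{t=1}^{T-1}\Big(\frac{\eps^2}t+4\eps^4\Big)\Big)\le\frac{6+\ln T}{2T}.
\]
Hence $\cR_\aff/\cR\ge T/(12+2\ln T)$. This is consistent with the vanishing gap in \cite{fb2}, which concerns a Gelbrich ball of fixed radius. A Wasserstein ball also constrains the shape of the law, and nonlinear policies can use that information.

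\section{Conclusion}
When one unknown law in a Wasserstein ball generates all disturbances, affine policies can lose a factor $(\frac14+o(1))\sqrt T$, and this is the worst case. The constant $\kappa$ of the noise law decides whether the loss is bounded. For empirical centers, keeping the Riccati gain and learning the offset from nearest-sample features reduces the loss to $O(k\log T)$ in polynomial time.

The numerical constants in Theorems~\ref{t:kappa} and~\ref{t:alg} are not optimized. We do not know whether the factor $k$ in those theorems, or the logarithm in the second, can be removed. Input constraints and partial observation are not covered, since Lemma~\ref{l:red} does not apply to them.

\end{document}
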